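# COMPLETING A RING IN DEGENERATE PARAMETRIC PROGRAMMING IS NEXP-COMPLETE

Claude

*Autonomous unpublished manuscript*

The optimality regions of the bases of a degenerate linear program with two objective parameters may overlap. Under a fixed lexicographic perturbation they do not, and every simply connected union of them can be extended to a decomposition of the parameter rectangle. We show that, when all feasible bases are admitted and the dimensions of the program are part of the input, it is NEXP-complete to decide whether such an extension exists. Hence no polynomial test on the figure constructed so far can take the place of the perturbation. This conclusion uses no unproved hypothesis.

*Key words:* Parametric Linear Programming, Degeneracy, Ring, Zonotope, Computational Complexity.

## 1. Basic concepts

Let $\theta=(\lambda,\mu)$ range over a rectangle $\mathscr X$ with sides parallel to the axes, and let

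$$\text{(P)}\qquad \max\{(c_0+\lambda c_1+\mu c_2)'x \mid Ax\le b,\ x\ge 0\}$$

have rational data, with $A$ of size $m\times n$. We call (P) *regular* if it meets the conditions of Klein Haneveld, van der Meer and Peters [6]: the feasible set is bounded and has interior points, and $c_1,c_2$ are independent.

For a primal feasible basis $B$ of $(A\ I)$, let $Z(B)$ be the set of $\theta\in\mathscr X$ at which the tableau of $B$ is optimal. If $Z(B)$ has interior points, it is a *subarea*. A *decomposition* is a family of subareas that cover $\mathscr X$ and have disjoint interiors. A family of subareas is *proper* if any two members are disjoint or meet in a common vertex or a common edge.

A *ring* is a proper family whose union is a closed topological disc containing the lower left corner of $\mathscr X$. (In [6] the word denotes the boundary of this disc.) A ring is specified by listing one basis for each member. A *completion* of a ring is a decomposition containing it.

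The method of [6] fixes one lexicographic perturbation of $b$ and admits only the bases that remain feasible. Their subareas form a proper decomposition [6, Corollary 3 and Theorem 4]. Every ring in it can be enlarged, one subarea at a time, until $\mathscr X$ is filled [6, Theorem 5].

How much of this survives if the perturbation is not fixed in advance? A single subarea $Z(B)$ always belongs to a decomposition, since the perturbation can be started from $B$. With one parameter every ring has a completion: start the perturbation from its last basis and continue to the right. With two parameters the answer is as follows. Here NEXP is the class of decision problems solvable in nondeterministic exponential time.

**Theorem 1.** *Given* (P), $\mathscr X$ *and a ring, it is NEXP-complete to decide whether the ring has a completion. More precisely, from an instance of an NEXP-complete problem one can compute in polynomial time a problem* (P), *a rectangle $\mathscr X$ and a ring $\{Z_0,\dots,Z_N\}$ with the following properties.*

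(a) (P) *is regular, $x=0$ is its only optimal solution throughout $\mathscr X$, and each $\{Z_0,\dots,Z_i\}$ is a ring.*

(b) *For a yes-instance the ring has a proper completion.*

(c) *For a no-instance no decomposition, proper or not, contains both $Z_0$ and $Z_N$.*

**Corollary 2.** (a) *For some $\delta>0$ no algorithm, even a nondeterministic one, recognizes the completable rings in time $O(2^{\ell^\delta})$, where $\ell$ is the input length.*

(b) *No polynomial algorithm decides, for a completable ring and a subarea whose addition gives a ring, whether the larger ring is completable.*

**Proof.** By the hierarchy theorem [14], some language in NEXP cannot be recognized in nondeterministic time $O(2^k)$ on inputs of length $k$. Reducing this language to ring completion gives (a). The ring $\{Z_0\}$ is completable. So an algorithm as in (b), applied to $Z_1,Z_2,\dots$ until its first negative answer, would decide the same language in polynomial time. ∎

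The earlier lower bounds known to us concern the size of the figure. Murty [7] obtained exponentially many intervals with one parameter. Black and Xue [4] constructed polytopes on which every coherent monotone path is exponentially long; by duality such paths correspond to fixed perturbations in a one-parameter problem. Size alone does not make completion hard. Under a fixed perturbation the answer is always yes, and the lexicographic method gives non-overlapping regions for any number of parameters [5].

Geometrically, decompositions are close to the subdivisions induced by a projection of polytopes [3]. Rambau and Ziegler [10] showed that these can behave much worse over a polygon than over a segment. The classical example of a region that cannot be filled is Schönhardt's polyhedron [12]. The closest hardness result we know is that of Ruppert and Seidel [11]: it is NP-complete to decide whether a non-convex three-dimensional polyhedron can be triangulated without new vertices.

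Membership in NEXP is easy. There are at most $2^{m+n}$ bases. Guess a family of them that includes the ring, check that the polygons have disjoint interiors, and compare the sum of their areas with the area of $\mathscr X$.

For hardness we use the following problem. An instance is a formula $\Phi$ in conjunctive normal form, in variables with values $\pm$. The variables are grouped as $(e,i_1,i_2,i_3,\omega)$, where $e$ is a single sign and $i_1,i_2,i_3\in\{\pm\}^q$. A *solution* is a map $\tau:\{\pm\}^q\to\{\pm\}$ such that every satisfying assignment of $\Phi$ has $\tau(i_k)=e$ for some $k$.

**Lemma 3.** *It is NEXP-complete to decide whether $\Phi$ has a solution.*

**Proof.** Membership is clear. Succinct 3-satisfiability is NEXP-complete ([9]; [8, Section 20.1]). There a circuit computes the three literals of a clause from the binary number of the clause, and one asks whether the formula so described is satisfiable.

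Name the literals by words of length $q$. Take the quadruples $(+,i_1,i_2,i_3)$ for all clauses $i_1\vee i_2\vee i_3$, and $(-,i,\neg i,\neg i)$ for all literals $i$. A map $\tau$ meeting all these conditions exists exactly when the formula is satisfiable. A circuit of polynomial size recognizes the quadruples, given a clause number as additional input. Let $\omega$ consist of that number and the values on the wires, and let $\Phi$ say that the computation is correct and accepts. ∎

## 2. The construction

We build a polyhedron whose fibres over the parameter plane become the dual feasible sets of (P). It contains a grid of exponentially many columns and rows, which stand for variables and clauses, as in two-prover proof systems [1]. The grid comes from the familiar device of repeated folding, used for instance in [2].

The main difficulty is that a decomposition may use any vertex of a fibre, including those at which the folding is computed incorrectly. We attach signs to the vertices and arrange that, from left to right, each sign can change in one direction only. The subareas $Z_0$ and $Z_N$ then fix enough signs to exclude the incorrect vertices where it matters.

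### Addresses and gates

Let $p$ be the number of variables of $\Phi$. Columns have addresses $\alpha\in\{\pm\}^p$, and we write $i(\alpha)=(\alpha_2,\dots,\alpha_{q+1})$. Rows have addresses $\beta\in\{\pm\}^p$, read as $\beta=(-e,i_1,i_2,i_3,\omega)$. Write the following seven conditions in conjunctive normal form:

$$\begin{aligned}
\Phi_0&:\quad \alpha_1=-,\ \text{ and the assignment read from $\beta$ satisfies }\Phi;\\
\Phi_{k,e}&:\quad \alpha_1=+,\quad \beta_1=-e,\quad i(\alpha)=i_k\qquad(k=1,2,3;\ e=\pm).
\end{aligned}$$

Add the clause $(\beta_1=+)\vee(\beta_1=-)$ to $\Phi_0$. Each of the seven formulas then has a clause in $\alpha$ alone and a clause in $\beta$ alone.

A *gate* with *input* $f$ consists of a new variable $y$ and the inequalities

$$y\ge0,\qquad w:=y-f\ge0 .$$

Here $f$ is affine in $\theta$ and the earlier variables. The gate is *exact* if $yw=0$. In that case $y=\max(f,0)$, $w=\max(-f,0)$ and $y+w=|f|$.

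Put $O_1=(-2,0)$, $O_2=(2,0)$ and

$$\xi_1=2^{p+2}(\lambda+2-\mu),\qquad \xi_2=2^{p+2}(\lambda-2+\mu).$$

For $j=1,2$, *network* $j$ has $d=3p+1$ gates, with variables $y_{j1},\dots,y_{jd}$. We omit the index $j$ when possible. The first $p+1$ inputs are

$$f_1=\xi_j,\qquad f_{k+1}=y_k+w_k-2^{p-k}\mu\quad(k=1,\dots,p).$$

The other $2p$ gates have the inputs

$$\tfrac12\mu-y_{p+1}-w_{p+1}-w_k\quad\text{and}\quad \tfrac12\mu-y_{p+1}-w_{p+1}-y_k\qquad(k=1,\dots,p).$$

Their variables are also denoted by $o^j_{k,+}$ and $o^j_{k,-}$ respectively, and are called the *outputs*. All inequalities of network $j$ are homogeneous in $\theta-O_j$ and the variables of that network.

For $\alpha\in\{\pm\}^p$ put

$$\nu_\alpha=\sum_{k=1}^p\alpha_1\cdots\alpha_k\,2^{p-k},\qquad S^j_\alpha=\{\theta\mid |\xi_j-\nu_\alpha\mu|<\mu/2\}.$$

The $\nu_\alpha$ are distinct odd integers with $|\nu_\alpha|<2^p$ and $\operatorname{sgn}\nu_\alpha=\alpha_1$. For fixed $j$, the $S^j_\alpha$ are therefore disjoint open sectors with apex $O_j$ in the half-plane $\mu>0$. The sectors $S^1_\alpha$ are the *columns* and the sectors $S^2_\beta$ are the *rows*.

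**Lemma 4.** *Let all gates of network $j$ be exact. On $S^j_\alpha$, the output $o^j_{k,\sigma}$ is positive if and only if $\alpha_k=\sigma$. Outside these sectors all outputs vanish.*

**Proof.** A positive output requires $|f_{p+1}|<\mu/2$. Suppose this inequality holds. From $|f_k|=2^{p-k}\mu+f_{k+1}$, downward induction gives

$$\mu/2<|f_k|<(2^{p-k+1}-\tfrac12)\mu\qquad(k\le p).$$

With $\alpha_k=\operatorname{sgn}f_k$ we get $\xi_j=\nu_\alpha\mu+\alpha_1\cdots\alpha_pf_{p+1}$, so $\theta\in S^j_\alpha$. Conversely, the same downward recursion can be run for any $\alpha$ and any value $|f_{p+1}|<\mu/2$, and it yields every point of $S^j_\alpha$. Finally, if $\alpha_k=+$ then $w_k=0$ and $y_k>\mu/2$, and if $\alpha_k=-$ the roles are reversed. ∎

Fix equally spaced numbers $-2<\gamma_1<\dots<\gamma_{d+1}<-1$, say $\gamma_k=-2+k/(d+2)$. The lines $\lambda=\gamma_k$ are the *anchor lines*. For each $k$ add a gate with input $\lambda-\gamma_k$, and write $R_k,L_k$ for its $y,w$. Whether or not this gate is exact, $L_k>0$ to the left of the line and $R_k>0$ to the right.

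Let $y$ now denote the vector of all gate variables, each network being listed in its own order. Let $Q_0$ be the polyhedron of all $(\theta,y)$ satisfying the gate inequalities. Its fibre $Q_0(\theta)$ is the product of one polyhedron for each network and $d+1$ half-lines. The point $y^*(\theta)$ at which all gates are exact is a vertex of $Q_0(\theta)$ and depends continuously on $\theta$.

### Generators and signs

Introduce a space $\mathbf R^\rho$ whose unit vectors are, in this order:

- a vector $t_C$ for each occurrence of a clause $C$ in one of the seven formulas;
- vectors $a_{jk},\bar a_{jk}$ for $j=1,2$ and $k=1,\dots,d$;
- vectors $X,Y_1,Y_2,Y_3$.

These are the *unit generators*. The *closing generators* $\hat a_{jk},\hat t_0,\hat t_{k,e}$ are defined by

$$a_{jk}+\bar a_{jk}+\hat a_{jk}=0,\tag{1}$$

$$\sum_{C\in\Phi_0}t_C+\hat t_0-Y_1-Y_2-Y_3=0,\tag{2}$$

$$\sum_{C\in\Phi_{k,e}}t_C+\hat t_{k,e}+Y_k-eX=0.\tag{3}$$

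Unit generators are lexicographically positive, and closing generators are lexicographically negative.

Table 1 gives each generator $g$ a *length* $s_g$, which is affine and nonnegative on $Q_0$. In the table, the output of a literal $\alpha_k=\sigma$ means $o^1_{k,\sigma}$, and that of $\beta_k=\sigma$ means $o^2_{k,\sigma}$. A generator is *present* where its length is positive.

**Table 1.** Lengths of the generators

| Generator | Length |
|---|---|
| $a_{jk}$ | $L_k+y_{jk}$ |
| $\bar a_{jk}$ | $L_k+w_{jk}$ |
| $\hat a_{jk}$ | $R_k$ |
| $t_C$ | $L_{d+1}$ plus the outputs of the literals of $C$ |
| $\hat t_0,\ \hat t_{k,e}$ | $R_{d+1}$ |
| $X$ | $o^1_{1,+}+o^1_{1,-}$ |
| $Y_1,Y_2,Y_3$ | $o^2_{1,+}+o^2_{1,-}$ |

Let $H(s)=\sum_g s_g[-g,g]$ be the zonotope with these generators and lengths. Put

$$Q=\{(\theta,y,z)\mid(\theta,y)\in Q_0,\ z\in H(s(\theta,y))\}.$$

This is a polyhedron with a description computable in polynomial time. Indeed, for all $s\ge0$ the support function $\sum s_g|h'g|$ of $H(s)$ is linear on each cone of the arrangement of hyperplanes $h'g=0$. So $H(s)$ is given by the inequalities

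$$h'z\le\sum_g s_g|h'g|,$$

one for each ray $h$ of that arrangement. The generators form a direct sum of $2d$ planar triples and one configuration of $\rho_0+7$ vectors in dimension $\rho_0=\rho-4d$. Hence there are at most $12d+2\binom{\rho_0+7}{8}$ rays.

Taking the gate variables successively large makes all lengths positive, so $Q$ has interior points. Let $\pi$ be the projection onto $\theta$, and let $Q(\theta)$ be the fibre. In the fibre we use the coordinates $\eta=(-y,z)\in\mathbf R^D$.

At a vertex of $Q(\theta)$, the point $z$ is a vertex of $H(s)$. Therefore $z=\sum\sigma_gs_gg$, with a unique *sign* $\sigma_g=\pm$ for each present generator. A choice of signs gives a vertex of $H(s)$ exactly when some $h$ has $\operatorname{sgn}h'g=\sigma_g$ for all present $g$.

A *sheet* is a two-dimensional face of $Q$ on which $\pi$ is injective. Each of its points is a vertex of its fibre. A *jump* is a bounded edge of a fibre, traversed so that $\eta$ increases lexicographically.

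**Lemma 5.** (a) *For each sheet $F$ there is an $h$ such that every generator $g$ has sign $\operatorname{sgn}h'g$ wherever it is present on $F$.*

(b) *On a sheet $F$, the variables of network $j$ are linear functions of $\theta-O_j$. The set $\pi(F)$ lies on one side of each anchor line. Each of its edges lies on an anchor line or on a line through $O_1$ or $O_2$.*

(c) *Unbounded edges of a fibre have lexicographically negative direction.*

(d) *If a jump changes variables of a network, the first of them decreases.*

(e) *If a generator is present at both ends of a jump and changes sign, its new sign is $+$ for a unit generator and $-$ for a closing generator.*

**Proof.** Let $F$ be a nonempty face of $Q$, exposed by a linear function with $z$-part $h$. Maximizing over $z$ first leaves an affine function on $Q_0$. So the projection $G$ of $F$ is a face of $Q_0$, and the part of $F$ over a point of $G$ is

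$$\sum_{h'g\ne0}\operatorname{sgn}(h'g)\,s_gg+\sum_{h'g=0}s_g[-g,g].\tag{4}$$

The same holds for $Q(\theta)$ and $Q_0(\theta)$.

For a sheet, (4) is a single point, which gives (a). The gate inequalities tight on $G$ determine $y$ uniquely from $\theta$. They split into a homogeneous system for each network and an equation $L_k=0$ or $R_k=0$ for each $k$. Substituting the solution into the remaining gate inequalities gives (b).

A nonzero recession direction of a fibre has a nonnegative $y$-part. This part is nonzero because $H(s)$ is bounded, which gives (c).

For a jump, $G$ is a vertex or an edge of the product $Q_0(\theta)$. At most one factor therefore moves, which gives (d).

If $g$ changes sign in a jump, then $h'g=0$. By (4) the jump is then parallel to $(0,g)$ and is a translate of a sum of segments parallel to $g$. At its end, $\sigma_gg$ points in the direction of the jump and so is lexicographically positive. This gives (e). ∎

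### The intended vertices

For any map $\tau:\{\pm\}^q\to\{\pm\}$, let $\varphi_\tau(\theta)\in Q(\theta)$ be the point with $y=y^*(\theta)$ and $z=\sum\sigma_gs_gg$, where the signs are chosen as follows.

- In column $\alpha$, the generator $X$ has sign $\tau(i(\alpha))$.
- In row $\beta=(-e,i_1,i_2,i_3,\omega)$, the generator $Y_k$ has sign $+$ if and only if $\tau(i_k)=e$.
- All other generators have sign $+$.

By Lemma 4, $X$ is absent outside the columns and the $Y_k$ are absent outside the rows. So $\varphi_\tau$ is well defined and continuous, and for $\mu<0$ it does not depend on $\tau$.

**Lemma 6.** *If $\mu<0$, or if $\tau$ is a solution, then $\varphi_\tau(\theta)$ is a vertex of $Q(\theta)$.*

**Proof.** Since $y^*(\theta)$ is a vertex of $Q_0(\theta)$, it suffices to show that $z$ is a vertex of $H(s)$. If it is not, Gordan's theorem gives a nontrivial nonnegative dependence among the vectors $\sigma_gg$ with $g$ present.

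Every dependence among the generators is a combination of the relations (1)–(3). Each generator other than $X,Y_1,Y_2,Y_3$ occurs in just one relation, with coefficient $1$. So the relations have nonnegative weights, and in a relation of positive weight all these generators are present.

Relation (1) cannot have positive weight, for $R_k>0$ implies $L_k=0$, and $y_{jk}w_{jk}=0$.

If (2) or (3) has positive weight, then $L_{d+1}=0$, and each clause of the corresponding formula has a positive output. By Lemma 4, $\theta$ lies in a column $\alpha$ and a row $\beta$, and $(\alpha,\beta)$ satisfies that formula. In particular $\mu>0$, so $\tau$ is a solution.

If $\alpha_1=-$, only (2) occurs. Then all $Y_k$ have sign $-$, which is impossible for a solution. If $\alpha_1=+$, only relations (3) with $e=-\beta_1$ occur. Then $X$ has sign $-e$, while $Y_k$ has sign $+$ for some $k$ with $i_k=i(\alpha)$. This says both $\tau(i_k)=-e$ and $\tau(i_k)=e$. ∎

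The line $\xi_1=0$, the anchor lines and the line $\xi_2=0$ cut the half-plane $\mu<0$, in this order, into open parts numbered $0,\dots,N$, where $N=d+3$. At $y^*$ the inputs $f_2,\dots,f_{p+1}$ are positive in this half-plane, and the inputs of the output gates are negative. So on part $i$ every input has a constant nonzero sign, and $\varphi_\tau$ is affine.

The projection $\pi$ is injective on the smallest face of $Q$ containing a given vertex of a fibre. By Lemma 6, the graph of $\varphi_\tau$ over part $i$ thus lies in a sheet $F_i$. By the proof of Lemma 5, $\pi(F_i)$ consists of the $\theta$ for which every input at $y^*(\theta)$ is zero or has the same sign as on part $i$.

Consecutive sheets share an edge and project to opposite sides of it. Moreover,

$$\pi(F_i)\cap\pi(F_{i'})=\emptyset\quad\text{if }|i-i'|\ge2.\tag{5}$$

The anchor lines show this for all pairs except $(0,2)$ and $(N-2,N)$. At a common point of $\pi(F_0)$ and $\pi(F_2)$, network 1 would have $f_1=0$ and $f_2\ge0$. Then $\mu\le0$ and $\lambda\le-2$, whereas $\lambda\ge\gamma_1$ on $\pi(F_2)$. For the other pair, network 2 gives $\lambda\ge2$, whereas $\lambda\le\gamma_{d+1}$ on $\pi(F_{N-2})$.

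If $|\xi_j|\ge2^p\mu\ge0$, then $f_2,\dots,f_{p+1}\ge\mu$ at $y^*$, and the inputs of the output gates are nonpositive. Together with the description for $\mu<0$, this gives

$$\pi(F_0)\supset[-9,-6]\times[-1,6],\qquad \pi(F_N)\supset[6,9]\times[-1,6].\tag{6}$$

### The linear program

Put $\mathscr X=[-7,7]\times[-1,6]$ and $\mathscr X^+=[-9,9]\times[-2,7]$. Choose $M$ so that all vertices of all fibres over $\mathscr X^+$ have $\|\eta\|_\infty<M$. Let $Q^M$ be the part of $Q$ in the *box* $\|\eta\|_\infty\le M$. It has interior points, and the anchor gates and the first gates of the networks show that it contains no line. Its *slice* at height $\mu$ is obtained by fixing $\mu$.

We tilt the projection, putting

$$\pi_\epsilon(\theta,\eta)=(\tilde\lambda,\mu),\qquad\tilde\lambda=\lambda+\sum_{i=1}^D\epsilon^i\eta_i .$$

Choose $\epsilon>0$ with the following properties.

(E1) On $Q^M$, the displacement $|\tilde\lambda-\lambda|$ is less than $1$. It is also less than half the distance between any two of the polygons $\pi(F_i)\cap\mathscr X^+$ that are disjoint by (5).

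(E2) On each non-horizontal two-dimensional face of $Q^M$, with $\mu$ fixed, $\tilde\lambda$ increases strictly as $(\lambda,\eta)$ increases lexicographically.

(E3) At all but finitely many heights, $\tilde\lambda$ takes different values at different vertices of the slice.

Suitable $M$ and $\epsilon$ have polynomially many digits and can be written down from the usual determinant bounds [13, Chapter 10]. For (E1), note that the distance of two disjoint polygons in the maximum norm is the positive value of a linear program.

For (E2) and (E3), note that $\sum_{i=0}^D\epsilon^iv_i$ has the sign of the first nonzero $v_i$ whenever $v$ is a rational vector of polynomial size and $\epsilon$ is below a suitable $2^{-\mathrm{poly}}$. Applied to the horizontal directions of the two-dimensional faces, this gives (E2). Except at the heights of vertices of $Q^M$, the vertices of a slice lie on non-horizontal edges $(\lambda,\eta)=v+\mu\bar v$ of $Q^M$. Different edges have different pairs $(v,\bar v)$, all of polynomial size. So $\tilde\lambda$ is a different affine function of $\mu$ on each, which gives (E3).

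Substitute $\lambda=\tilde\lambda-\sum\epsilon^i\eta_i$ and $u_i=\eta_i+M$ into the inequalities of $Q^M$. They take the form

$$u\ge0,\qquad A_0'u\ge c_0+\tilde\lambda c_1+\mu c_2.\tag{7}$$

Our instance of (P), with parameters $(\tilde\lambda,\mu)\in\mathscr X$, is

$$\max\Big\{(c_0+\tilde\lambda c_1+\mu c_2)'x\ \Big|\ A_0x\le0,\ \sum_i x_i\le1,\ x\ge0\Big\}.\tag{8}$$

**Lemma 7.** *Problem* (8) *is regular, and $x=0$ is its only optimal solution on $\mathscr X$. Its subareas are the sets $\pi_\epsilon(F)\cap\mathscr X$ with nonempty interior, where $F$ is a two-dimensional face of $Q^M$.*

**Proof.** The feasible set is bounded. The upper bounds on $u$ contribute a submatrix $-I$ to $A_0$, so some $x>0$ has $A_0x<0$ and $\sum x_i<1$. The inequalities $L_1\ge0$ and $w_{11}\ge0$ contribute independent rows to $(c_1\ c_2)$. Thus (8) is regular.

By (E1) and convexity, $\mathscr X$ lies in the interior of $\pi_\epsilon(Q^M)$. Each point of $\mathscr X$ is therefore the image of an interior point of $Q^M$, at which (7) holds strictly. Any feasible $x\ne0$ then has objective value less than $u'A_0x\le0$.

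A basis of $x=0$ consists of the slack of the last constraint and $D$ independent columns of $(A_0\ I)$. These columns correspond to $D$ inequalities of (7) which, taken as equations, determine $u$. The reduced coefficients are the slacks of the other inequalities at this $u$. So the basis is optimal precisely on the image of the face where its $D$ inequalities are tight. Conversely, a two-dimensional face on which $\pi_\epsilon$ is injective is defined by $D$ such inequalities. ∎

**Proof of Theorem 1(a).** Put $Z_i=\pi_\epsilon(F_i\cap Q^M)\cap\mathscr X$. By (E2), consecutive $Z_i$ lie on opposite sides of a common edge, and by (E1) this edge passes through the interior of $\mathscr X$. The other pairs are disjoint by (5) and (E1). By (6), $Z_0$ and $Z_N$ are neighbourhoods in $\mathscr X$ of its left and right sides. So every $\{Z_0,\dots,Z_i\}$ is a ring.

A basis for $Z_i$ is found by evaluating $\varphi_\tau$ at a point of part $i$ and selecting $D$ independent inequalities of $Q$ that are tight there. The remaining assertions are in Lemma 7. ∎

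**Proof of Theorem 1(b).** Let $\tau$ be a solution. By Lemma 6 the graph of $\varphi_\tau$ lies in the union of the faces of $Q$ of dimension at most two. For $\theta$ outside finitely many lines, its point over $\theta$ is in the relative interior of a sheet.

Let $F$ be such a sheet. The set of points of $\operatorname{int}\pi(F)$ over which the graph agrees with $F$ is relatively closed. It is also open, since $\varphi_\tau$ is continuous and a relatively interior point of $F$ has a neighbourhood meeting no other face of dimension at most two. Hence the graph contains $F$. The graph is thus a union of sheets, among them $F_0,\dots,F_N$.

On $\mathscr X^+$, the map $\theta\mapsto\pi_\epsilon(\theta,\varphi_\tau(\theta))$ preserves $\mu$ and is strictly increasing in $\lambda$, by (E2). So it is injective, and by (E1) its image contains $\mathscr X$. Since sheets meet in common faces, their images give a proper decomposition containing $Z_0,\dots,Z_N$. ∎

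**Proof of Theorem 1(c).** Suppose a decomposition contains $Z_0$ and $Z_N$. We construct a solution. Represent each member by a face as in Lemma 7, using $F_0\cap Q^M$ and $F_N\cap Q^M$ for these two.

*Step 1. Horizontal lines lift to paths.* Call a height $\mu\in(-1,6)$ *general* if it is not exceptional in (E3) and no member has a corner at that height. At a general height the members cut the horizontal segment of $\mathscr X$ into intervals, which come from edges of the slice. By (E3), consecutive edges have a common vertex. We obtain an edge path from $F_0$ to $F_N$, along which $(\lambda,\eta)$ increases lexicographically by (E2). Its vertices lie over $\mathscr X^+$.

These vertices are strictly inside the box. This holds for the first, which is on $F_0$. If it holds for a vertex, the next edge is part of an edge $E$ of the slice of $Q$. There are two cases.

- If $\lambda$ varies on $E$, then $E$ lies in a sheet. The next vertex is then a vertex of its fibre, and so is strictly inside the box.
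- If $\lambda$ is constant, then $E$ is an edge of a fibre and is bounded by Lemma 5(c). So $E$ is a jump, and both its ends are strictly inside the box.

The path therefore consists of segments of sheets and of jumps.

Call the projections $\pi(F)$ of the sheets that occur *cells*, and put $\mathscr Y=[-6,6]\times[-1,6]$. A point of a sheet over $\mathscr Y$ lies in the box and is mapped into $\mathscr X$ by $\pi_\epsilon$. So every cell that meets $\mathscr Y$ at a general height contributes to the path at that height. Since $\lambda$ never decreases along a path, the cells cover $\mathscr Y$ and have disjoint interiors there. Where two cells meet in $\operatorname{int}\mathscr Y$ at a general height, a possibly empty sequence of jumps leads from the left sheet to the right one.

By Lemma 5(a), a generator that is present somewhere on a sheet has one sign there. We call it the sign in the cell. From now on we consider only cells that meet $\operatorname{int}\mathscr Y$.

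*Step 2. The signs fixed by $Z_0$ and $Z_N$.* In a cell to the left of $\lambda=\gamma_k$, every generator whose length contains the term $L_k$ has sign $+$. Indeed, it is a unit generator, it has sign $+$ on $F_0$, and it is present all along a horizontal path from $F_0$ to the interior of the cell. So Lemma 5(a) and (e) apply.

In a cell to the right of $\lambda=\gamma_k$, every generator of length $R_k$ has sign $+$. For it is a closing generator and stays present as far as $F_N$. A sign $-$ would persist up to $F_N$, where the sign is $+$.

*Step 3. Columns and rows lift to paths.* A ray from $O_1$ in a column has the equation $\lambda=-2+\kappa_1\mu$, and a ray from $O_2$ in a row has the equation $\lambda=2-\kappa_2\mu$. In both cases $3/4<\kappa_j<5/4$. The part of such a ray with $-2<\lambda<1$, directed by increasing $\lambda$, is a *track*.

Tracks have $0<\mu<16/3$, so they lie in $\operatorname{int}\mathscr Y$. Each column track crosses each row track, at a point with

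$$|\lambda|=2|\kappa_1-\kappa_2|/(\kappa_1+\kappa_2)<2/3.$$

All these crossings are to the right of all anchor lines.

Call the anchor lines and the lines bounding the cells *walls*. Choose one track in each column, and then one in each row. By avoiding finitely many rays at each choice, we ensure that tracks meet walls one at a time and at general heights, and that no two tracks cross on a wall.

*Every track crosses walls from left to right.* This follows from Lemma 5(b). A column track comes from $O_1$, which is to the left of every anchor line and of every non-horizontal line through $O_2$. A row track heads for $O_2$, which is to the right of every anchor line and of every non-horizontal line through $O_1$. For the same reason, a column track meets the rows in order of increasing $\nu_\beta$, and a row track meets the columns in order of increasing $\nu_\alpha$.

By Step 1, each track lifts to a path of sheet segments and jumps. The *states* of the track are the points of these segments and the ends of these jumps. At a crossing, the two tracks have the same state. Lemma 5(a) and (e) give:

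$$\text{along a track, a unit generator with sign $+$ keeps that sign as long as it stays present.}\tag{9}$$

*Step 4. The networks become exact.* Consider a track on a ray from $O_j$.

Once the gates $1,\dots,k$ of network $j$ are exact, they remain so. Along a sheet segment their inputs and variables are only multiplied by a positive factor, by Lemma 5(b). In a jump, the first of these variables to change would decrease, by Lemma 5(d). That is impossible for an exact gate with unchanged input.

We claim that the gates $1,\dots,k$ are exact after the jumps at $\lambda=\gamma_k$, for each $k\le d$. By induction, the gates before $k$ are exact and do not change during these jumps. So the input of gate $k$ is constant there, and by Lemma 5(d) neither $y_{jk}$ nor $w_{jk}$ increases.

Suppose both are positive at the end. Then $a_{jk}$ and $\bar a_{jk}$ are present throughout these jumps. They have sign $+$ in the preceding cell by Step 2, and hence in the following cell by (9). In that cell $\hat a_{jk}$ also has sign $+$, by Step 2. The vector $h$ of Lemma 5(a) is then positive on all three terms of (1), a contradiction. This proves the claim.

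*Step 5. Reading off a solution.* Beyond $\lambda=\gamma_d$, Lemma 4 applies to network 1 on the column tracks and to network 2 on the row tracks. So $X$ stays present on the former, and $Y_1,Y_2,Y_3$ stay present on the latter.

Suppose $(\alpha,\beta)$ satisfies a clause $C$. On one of the two tracks, the output of a true literal of $C$ is positive everywhere beyond $\gamma_d$, so $t_C$ stays present there. It has sign $+$ between $\gamma_d$ and $\gamma_{d+1}$ by Step 2, and hence at the crossing by (9). The generators $\hat t_0$ and $\hat t_{k,e}$ have sign $+$ at every crossing, again by Step 2.

Apply the vector $h$ of the cell containing the crossing to (2) and (3). At the crossing of $\alpha$ and $\beta$ we obtain:

(i) if $\Phi_0$ holds, some $Y_k$ has sign $+$;

(ii) if $\Phi_{k,e}$ holds and $Y_k$ has sign $+$, then $X$ has sign $e$.

For $i\in\{\pm\}^q$, let $\alpha(i)=(+,i,+,\dots,+)$. Put $\tau(i)=+$ if $X$ has sign $+$ at the crossing of column $\alpha(i)$ with some row having $\beta_1=-$. Otherwise put $\tau(i)=-$.

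Let $(e,i_1,i_2,i_3,\omega)$ satisfy $\Phi$, and follow the track of its row $\beta$. It first meets the columns with $\alpha_1=-$, where some $Y_k$ has sign $+$ by (i). By (9), this $Y_k$ still has sign $+$ at column $\alpha(i_k)$. By (ii), $X$ has sign $e$ there.

If $e=+$, then $\beta_1=-$, and $\tau(i_k)=+$ by definition. If $e=-$, then $\beta_1=+$, so the column track has already passed all rows with first sign $-$. By (9), $X$ had sign $-$ at each of them, and $\tau(i_k)=-$. Thus $\tau$ is a solution, and Theorem 1 is proved. ∎

## 3. Numerical example

The obstruction behind Lemma 5(e) already appears in a small regular problem. On $\mathscr X=[-3,3]\times[-1,1]$ consider

$$\begin{aligned}
\max\quad&2(\mu-\lambda-1)x_1+2(\mu+\lambda-1)x_2+\mu x_3-7x_4,\\
\text{s.t.}\quad&x_1+3x_2+x_3-x_4\le0,\\
&3x_1+x_2+x_3-x_4\le0,\\
&x_1+x_2+x_3+x_4\le1,\qquad x\ge0,
\end{aligned}$$

with slack variables $x_5,x_6,x_7$. The only optimal solution is $x=0$. Its optimal bases belong to the vertices of the polygon

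$$u\ge0,\quad u_1+3u_2\ge2(\mu-\lambda-1),\quad 3u_1+u_2\ge2(\mu+\lambda-1),\quad \mu\le u_1+u_2\le7 .$$

**Table 2.** Seven bases and their subareas

| Subarea | Basic variables | $(u_1,u_2)$ | Corners |
|---|---|---|---|
| $Z_0$ | 1, 6, 7 | $(2(\mu-\lambda-1),0)$ | $(-3,-1),(-2,-1),(-1,0),(-\frac12,1),(-3,1)$ |
| $Z_1$ | 5, 6, 7 | $(0,0)$ | $(-2,-1),(2,-1),(1,0),(-1,0)$ |
| $Z_2$ | 2, 5, 7 | $(0,2(\mu+\lambda-1))$ | $(3,-1),(2,-1),(1,0),(\frac12,1),(3,1)$ |
| $Z_+$ | 3, 6, 7 | $(\mu,0)$ | $(-1,0),(1,0),(\frac32,1),(-\frac12,1)$ |
| $Z_-$ | 3, 5, 7 | $(0,\mu)$ | $(-1,0),(1,0),(\frac12,1),(-\frac32,1)$ |
| $\mathscr X$ | 4, 6, 7 | $(7,0)$ | those of $\mathscr X$ |
| $\mathscr X$ | 4, 5, 7 | $(0,7)$ | those of $\mathscr X$ |

The subareas $Z_0,Z_1,Z_2$ of Table 2 form a ring, and each is reached from its predecessor by one ordinary simplex pivot. They leave uncovered the trapezium $0<\mu<1$, $|\lambda|<1-\mu/2$.

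In this trapezium $2(\mu\pm\lambda-1)<\mu$, so only the last four bases of the table are optimal. But $Z_+$ overlaps $Z_2$, $Z_-$ overlaps $Z_0$, and $\mathscr X$ overlaps everything. No subarea at all can be added to the ring.

A fixed perturbation avoids this trap. If the two zero right-hand sides are replaced by small $b_1,b_2>0$, then the basis of $Z_0$ requires $3b_1\le b_2$, while that of $Z_2$ requires $3b_2\le b_1$.

## 4. Remarks

(A) The proof also applies to continuous selections. Let a family of polytopes have right-hand sides affine in two parameters. It is NEXP-hard to decide whether a vertex can be chosen continuously over $\mathscr X$, with prescribed values at two given points. To see this, take the polytopes (7), and prescribe the points of $F_0$ and $F_N$ over interior points of $Z_0$ and $Z_N$. A solution $\tau$ supplies such a selection. Conversely, the open-and-closed argument in the proof of Theorem 1(b) turns any such selection into a decomposition containing $Z_0$ and $Z_N$.

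(B) Both $m$ and $n$ grow in the construction, and this is necessary. If either is fixed, there are only polynomially many bases and the completion problem lies in NP. Our coefficients have polynomially many digits; we have not proved hardness for data of bounded magnitude.

(C) The rings of Theorem 1 have $3p+5$ members, although only two of them are used in part (c). We do not know whether hardness persists for rings with a bounded number of members.
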